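\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathbb{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\Sp}{Sp}
\DeclareMathOperator{\wid}{wd}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{The Transfer Function of Linear Quantum Stochastic Systems with $n$ Modes Has a Minimal Pure Cascade Realization Outside a Set of Codimension $n$}
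\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the size of the exceptional set in the generic cascade realization theorem of Nurdin, Grivopoulos and Petersen. Among linear quantum stochastic systems with $n\geq 2$ modes and $m\geq 1$ fields, those whose transfer function has no minimal realization as a pure cascade of one-mode systems, on the same fields, form a semialgebraic set of codimension exactly $n$. Consequently, almost every constant shift of the parameters removes all exceptions from a smooth family with fewer than $n$ parameters, and this fails for some families with $n$ parameters. We also show that the real $2n\times 2n$ matrices without a symplectic Schur decomposition have codimension exactly $n$, whereas the sufficient condition of the earlier theorem fails on a hypersurface. If unobservable and uncontrollable modes must be retained, so that only a symplectic change of coordinates is allowed, the exceptional systems have codimension exactly $\min\{n,2m+2\}$. The main tool is the width of an invariant flag, which measures its degeneracy and can be lowered by appending a generic oscillator to a minimal system.
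\end{abstract}

\section{Introduction}
\label{sec:intro}

A linear quantum stochastic system consists of $n$ quantum harmonic oscillators, or modes, with a quadratic Hamiltonian and a linear coupling to $m$ bosonic fields. It is described by matrices $A,B,C,D$ that obey algebraic physical realizability constraints \cite{JNP08}. Such systems model optical cavities and parametric amplifiers, and they are used as filters and as coherent feedback controllers. In these applications the design often specifies only a transfer function, which must then be built from simple devices.

The simplest architecture is a pure cascade, in which the fields pass through one oscillator after another. The general synthesis theorem of \cite{NJD09} needs direct interactions between the oscillators as well. For transfer functions of completely passive systems these can always be avoided \cite{Nur10,Pet11}. Nurdin, Grivopoulos and Petersen \cite{NGP16} treated active systems. They showed that a pure cascade exists if $A$ has a symplectic Schur decomposition, gave a sufficient condition for this called admissibility, and proved that the admissible matrices contain an open dense subset of $\R^{2n\times 2n}$. A Krein space version of the decomposition, under a nondegeneracy assumption, is given in \cite{GNP16}. Realizations that use feedback are constructed in \cite{GP15}, and the generic cascade is applied to the identification of single-field systems in \cite{LG17}.

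The theorem of \cite{NGP16} leaves two questions. First, it does not say how small the exceptional set is. This matters when a device is tuned, because a one-parameter family can cross a hypersurface in a way that no small perturbation removes. For $n\geq2$, admissibility does fail on a hypersurface: it fails whenever $A$ has simple spectrum and exactly two real eigenvalues, with skew-orthogonal eigenvectors. Second, genericity is proved there among all real matrices. If $m<n$, the physically realizable matrices $A$ lie in a proper algebraic subset of $\R^{2n\times2n}$, by (\ref{eq:pr}) below, so that statement does not by itself apply to them.

This paper answers both questions. For every $n\geq2$ and $m\geq1$, the systems whose transfer function has no minimal pure cascade realization have codimension exactly $n$ among the physically realizable systems with $n$ modes and $m$ fields (Theorem \ref{thm:main}). No modes or fields are added. We also find the exact codimension on which the symplectic Schur decomposition fails. It is $n$ among all real matrices (Corollary \ref{cor:matrix}) and $\min\{n,2m+2\}$ among systems with $m$ fields (Theorem \ref{thm:strict}).

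The number $n$ has a simple explanation. If $A$ has $n$ distinct pairs of complex eigenvalues, any pair is a candidate for the last oscillator, and one equation rules out each candidate. The work lies in showing that no other obstruction is cheaper, including those that arise in the middle of the cascade or from repeated eigenvalues.

Section \ref{sec:prelim} fixes notation and recalls the realization theory that we need. Section \ref{sec:width} introduces the width of an invariant flag and proves two bounds for it. Section \ref{sec:main} contains the main results, and Section \ref{sec:conclusion} concludes. Two dimension counts are carried out in the appendix.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}
Put $\J=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$, $\J_n=I_n\otimes\J$, and $\omega(x,y)=x^\top\J_ny$. The symplectic group $\Sp(2n)=\{T\in\R^{2n\times2n}:T^\top\J_nT=\J_n\}$ has dimension $s_n=n(2n+1)$. For a subspace $U\subset\R^{2n}$, we write $U^\perp$ for its complement with respect to $\omega$. Its \emph{radical} is $\rad U=U\cap U^\perp$, and its \emph{nullity} is $\nu(U)=\dim\rad U$. The nullity has the same parity as $\dim U$. We call $U$ \emph{symplectic} if $\nu(U)=0$. A \emph{plane} is a real subspace of dimension two. It is either symplectic or \emph{isotropic}, meaning that $\omega$ vanishes on it.

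We use the following standard facts about semialgebraic sets \cite[Chapters 2 and 9]{BCR98}. Sets defined from polynomial equations and inequalities by logical operations and real quantifiers are semialgebraic; this covers every set whose dimension is counted below. A semialgebraic set is a finite union of smooth manifolds, and it has the same dimension as its Zariski closure. If $f:\mathcal X\to\cY$ is a semialgebraic surjection whose fibers all have dimension at most $d$, then $\dim\mathcal X\leq\dim\cY+d$. If they all have dimension at least $d$, then $\dim\mathcal X\geq\dim\cY+d$. The empty set has infinite codimension.

\subsection{The class of linear quantum stochastic systems}
In quadrature form, a system with $n$ modes and $m$ fields is
$$
dx=Ax\,dt+B\,dw,\qquad dy=Cx\,dt+D\,dw,
$$
where $x=(q_1,p_1,\ldots,q_n,p_n)^\top$, the matrices are real, and \cite{JNP08,NGP16}
\begin{equation}
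\label{eq:pr}
A\J_n+\J_nA^\top+B\J_mB^\top=0,\quad \J_nC^\top+B\J_mD^\top=0,\quad D\in\Sp(2m).
\end{equation}
Its transfer function is $\Xi_G(s)=C(sI-A)^{-1}B+D$. The matrix $D$ can be split off as a static factor at the input. The static factors in a cascade can all be moved to its input, since conjugation of a transfer function by a matrix in $\Sp(2m)$ preserves (\ref{eq:pr}) and leaves $A$ unchanged. We therefore take $D=I$. Then (\ref{eq:pr}) is equivalent to
\begin{equation}
\label{eq:lyap}
A^\top\J_n+\J_nA+C^\top\J_mC=0,\qquad B=\J_nC^\top\J_m,
\end{equation}
and we write $G=(A,C)$. The solutions of (\ref{eq:lyap}) are
\begin{equation}
\label{eq:param}
A=\J_n\left(2R+\tfrac12C^\top\J_mC\right),\qquad R=R^\top\in\R^{2n\times2n},\quad C\in\R^{2m\times2n},
\end{equation}
where $\frac12x^\top Rx$ is the Hamiltonian and $C$ specifies the coupling.

The number $m\geq1$ is fixed unless stated otherwise. We identify the set $\cP_n$ of systems with $n$ modes with the vector space of pairs $(R,C)$, so that
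$$
\dim\cP_n=s_n+4mn.
$$
The group $\Sp(2n)$ acts on $\cP_n$ by \emph{symplectic similarity}, $T\cdot G=(TAT^{-1},CT^{-1})$, without changing the transfer function. A system is \emph{minimal} if it is controllable and observable. It is \emph{Hurwitz} if all eigenvalues of $A$ have negative real part.

Feeding the output of $G'=(A',C')$ into $\hat G=(\hat A,\hat C)$ gives the series product \cite{GJ09}
\begin{equation}
\label{eq:series}
\hat G\triangleleft G'=\left(\begin{bmatrix}A'&0\\ \hat BC'&\hat A\end{bmatrix},\ \begin{bmatrix}C'&\hat C\end{bmatrix}\right),
\end{equation}
with transfer function $\Xi_{\hat G}\Xi_{G'}$. Conversely, if the modes of a system are split into two groups and the upper right block of $A$ vanishes, then (\ref{eq:lyap}) forces the form (\ref{eq:series}).

\subsection{Realization theory}
A \emph{pure cascade} is a series product of systems in $\cP_1$, which we call \emph{oscillators}. The empty product is allowed. A \emph{minimal pure cascade realization} of a transfer function is a pure cascade that is minimal and has that transfer function. It uses the least number of modes that any realization can have.

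The next lemma collects known facts; see \cite{GZ15,ZGPG18,ZPL18,LG17}. We include a short proof in our notation.

\begin{lemma}
\label{lem:kalman}
Let $G\in\cP_n$ have unobservable subspace $N$.
\begin{description}
\item[(i)] The controllable subspace is $N^\perp$, so $G$ is minimal if and only if $N=0$. If $\lambda$ is an eigenvalue of $A|_N$, then $-\lambda$ is an eigenvalue of $A$. In particular, Hurwitz systems are minimal.
\item[(ii)] Let the columns of $W$ be a basis of a complement of $\rad N$ in $N^\perp$, chosen so that $W^\top\J_nW=\J_{n'}$. The system $G_{\min}\in\cP_{n'}$ with parameters $(W^\top RW,CW)$ is minimal and has transfer function $\Xi_G$.
\item[(iii)] Two minimal systems with the same transfer function are symplectically similar.
\end{description}
\end{lemma}

\begin{proof}
By (\ref{eq:lyap}), $\ker C=(\operatorname{range}B)^\perp$, and $\omega(Ax,y)=-\omega(x,Ay)$ whenever $Cx=0$. Hence $U\mapsto U^\perp$ takes the invariant subspaces inside $\ker C$ bijectively to the invariant subspaces containing the range of $B$. The largest of the former is $N$, and the smallest of the latter is the controllable subspace. The same identity shows that $-A|_N$ is dual to the map induced by $A$ on $\R^{2n}/N^\perp$. This proves (i).

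By the Kalman decomposition, the system induced on $N^\perp/\rad N$ is a minimal realization of $\Xi_G$. In the basis $W$ its matrices satisfy $C_0=CW$, $\J_{n'}A_0=W^\top\J_nAW$ and $\J_{n'}B_0=W^\top\J_nB$. Substituting (\ref{eq:lyap}) and (\ref{eq:param}) gives (ii).

Two minimal realizations are related by an invertible matrix $T$. Applying (\ref{eq:lyap}) to both shows that $\Delta=T^\top\J_nT-\J_n$ satisfies $\Delta B=0$ and $\Delta A=-A^\top\Delta$. Thus $\Delta A^jB=0$ for all $j$, and $\Delta=0$ by controllability.
\end{proof}

\section{The width of an invariant flag}
\label{sec:width}

This section attaches to $A$ an integer that vanishes exactly when a symplectic change of coordinates produces a pure cascade. Its positive values will allow an induction on the number of modes.

\begin{definition}
An \emph{invariant flag} of $A\in\R^{2n\times2n}$ is a chain $0=V_0\subset V_1\subset\cdots\subset V_n=\R^{2n}$ of $A$-invariant subspaces with $\dim V_j=2j$. Its \emph{width} is $\frac12\max_j\nu(V_j)$. The least width of an invariant flag of $A$ is denoted by $\wid(A)$, or by $\wid(G)$ if $G=(A,C)$.
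\end{definition}

Every real operator on a space of dimension at least two has an invariant plane. Passing to quotients shows that invariant flags exist, and that any invariant subspace of even dimension belongs to one. As in \cite{NGP16}, $A$ has a \emph{symplectic Schur decomposition} if $TAT^{-1}$ is lower $2\times2$ block triangular for some $T\in\Sp(2n)$.

The following criterion is essentially known. The equivalence of (b) and (c) is from \cite{Nur10}, and the link between minimal factorizations and nondegenerate invariant subspaces is classical for $J$-unitary rational functions \cite{AG88}.

\begin{lemma}
\label{lem:criterion}
For $G=(A,C)\in\cP_n$ the following are equivalent:
\begin{description}
\item[(a)] $\wid(A)=0$;
\item[(b)] $A$ has a symplectic Schur decomposition;
\item[(c)] $G$ is symplectically similar to a pure cascade.
\end{description}
If $G$ is minimal, they hold if and only if $\Xi_G$ is realized by a pure cascade of at most $n$ oscillators. If $G$ is Hurwitz, they hold if and only if $\Xi_G$ is realized by a Hurwitz pure cascade of some length.
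\end{lemma}

\begin{proof}
For a flag of width zero, the planes $V_j\cap V_{j-1}^\perp$ are symplectic and mutually skew-orthogonal. Taking the $j$th plane as mode $n+1-j$ gives (b). Conversely, in block triangular coordinates the last $j$ modes span an invariant symplectic subspace. The equivalence of (b) and (c) follows from (\ref{eq:series}) and its converse. In each of the last two assertions a cascade of the stated kind is minimal, by its dimension or by Lemma \ref{lem:kalman}(i). It is then symplectically similar to $G$ by Lemma \ref{lem:kalman}(iii).
\end{proof}

\begin{example}
\label{ex:two}
Let $n=2$, $m=1$, and
$$
A=\begin{bmatrix}0&0&1&0\\0&0&0&2\\-1&0&-1&0\\0&-1&0&-1\end{bmatrix},\qquad
C=\begin{bmatrix}1&0&-2&0\\0&0&0&-1\end{bmatrix}.
$$
These matrices satisfy (\ref{eq:lyap}), and
$$
\Xi_G(s)=\diag\left(\frac{s^2-s+2}{s^2+s+1},\ \frac{s^2-s+1}{s^2+s+2}\right).
$$
The matrix $A$ is Hurwitz, with four distinct nonreal eigenvalues. Its only invariant planes are the $(q_1,q_2)$ plane and the $(p_1,p_2)$ plane, and both are isotropic. Hence $\wid(A)=1$, and no Hurwitz pure cascade on one field realizes $\Xi_G$.
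\end{example}

Our first bound shows that a large width requires a degenerate spectrum.

\begin{lemma}
\label{lem:planes}
If $A\in\R^{2n\times2n}$ has $t\geq0$ invariant planes whose sum is direct, then $\wid(A)\leq\max\{1,n-t\}$.
\end{lemma}

\begin{proof}
Let $V_t$ be the sum of the planes, and choose invariant subspaces $V_{t+1}\subset\cdots\subset V_n$ above it. For $j\geq t$ we have $\nu(V_j)\leq\dim V_j^\perp\leq2(n-t)$.

For $j=t,\ldots,1$, obtain $V_{j-1}$ from $V_j$ by omitting one of its planes. If $\nu(V_j)=0$, omit any of them; then $\nu(V_{j-1})\leq2$. Otherwise take $0\neq x\in\rad V_j$, and omit a plane in which $x$ has a nonzero component. There is a hyperplane $H$ of $V_j$ that contains $V_{j-1}$ but not $x$. Since $V_j=H\oplus\R x$, we have $\nu(H)=\nu(V_j)-1$. Passing to a hyperplane raises the nullity by at most one, so $\nu(V_{j-1})\leq\nu(V_j)$.
\end{proof}

The second bound is the key step. It shows that appending a generic oscillator lowers a positive width, even when there is only one field.

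\begin{lemma}[Appending an oscillator]
\label{lem:append}
Let $n\geq2$, and let $G'\in\cP_{n-1}$ be minimal and have an invariant flag of width $k$.
\begin{description}
\item[(i)] $\wid(\hat G\triangleleft G')\leq k$ for every $\hat G\in\cP_1$.
\item[(ii)] $\wid(\hat G\triangleleft G')\leq\max\{k-1,0\}$ for all $\hat G$ outside a proper algebraic subset of $\cP_1$.
\end{description}
\end{lemma}

\begin{proof}
Let $V'_0,\ldots,V'_{n-1}$ be the flag. By (\ref{eq:series}), the subspaces $V'_j\oplus\R^2$ are invariant. They have the same nullities as the $V'_j$, and together with $0$ they form a flag. This proves (i).

For (ii), restrict to those $\hat G$ for which $\hat A$ and $A'$ have no common eigenvalue. This excludes an algebraic subset of $\cP_1$. The subset is proper, since it does not contain an oscillator with $\hat C=0$ and $\hat R$ a large multiple of $I_2$. The Sylvester equation
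\begin{equation}
\label{eq:sylvester}
XA'-\hat AX=\hat BC'
\end{equation}
then has a unique solution $X$, which is a rational function of $\hat G$. The subspaces
$$
V_j=\{(x,Xx):x\in V'_j\},\qquad 0\leq j\leq n-1,
$$
are invariant, and together with $\R^{2n}$ they form a flag. Let $f_1,f_2$ be the rows of $X$, viewed as linear functionals, and let $\omega'$ be the symplectic form of $\R^{2n-2}$. The restriction of $\omega$ to $V_j$ corresponds to the form
\begin{equation}
\label{eq:update}
\omega'(x,y)+f_1(x)f_2(y)-f_2(x)f_1(y),\qquad x,y\in V'_j.
\end{equation}
The minors of this form are rational functions on the vector space $\cP_1$. It therefore suffices to find, for each $j$ separately, one $\hat G$ with $\nu(V_j)\leq\max\{\nu(V'_j)-2,0\}$.

If $\nu(V'_j)=0$, use the oscillator with $\hat C=0$ above, for which $X=0$. Otherwise $K=\rad V'_j$ has dimension at least two. By observability, the functionals
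$$
g^\top C'(A'-\mu I)^{-1},\qquad g\in\R^{2m},\quad \mu\in\R\text{ not an eigenvalue of }A',
$$
have no common nonzero null vector, so they span the dual space. Choose two of them, with data $(g_1,\mu_1)$ and $(g_2,\mu_2)$, whose restrictions to $K$ are independent. After a small perturbation we also have $\mu_1+\mu_2\neq0$ and $g_1^\top\J_mg_2\neq0$. Multiplying $g_1$ by a nonzero scalar, we arrange that
$$
\mu_1+\mu_2+g_1^\top\J_mg_2=0.
$$
This is the first equation of (\ref{eq:pr}) for $\hat A=\diag(\mu_1,\mu_2)$ and $\hat B=[\,g_1\ g_2\,]^\top$, and the second equation defines $\hat C$. For this oscillator, (\ref{eq:sylvester}) shows that $f_1,f_2$ are the two chosen functionals.

Let $x$ be in the radical of (\ref{eq:update}). Taking $y\in K$ gives $f_1(x)=f_2(x)=0$. Taking any $y\in V'_j$ then gives $x\in K$. So the radical is $K\cap\ker f_1\cap\ker f_2$, which has dimension $\nu(V'_j)-2$.
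\end{proof}

\section{Pure cascade realization outside a set of codimension $n$}
\label{sec:main}

We begin with minimal systems. For $k\geq1$ put
$$
\cZ_{n,k}=\{G\in\cP_n: G\text{ is minimal and }\wid(G)\geq k\}.
$$
Also let $\cO_n$ be the set of Hurwitz systems in $\cP_n$ for which $A$ has $2n$ distinct nonreal eigenvalues and all $n$ invariant planes are isotropic. Then $\cO_n\subset\cZ_{n,1}$, and Example \ref{ex:two} belongs to $\cO_2$. The next two results are proved in the appendix.

\begin{theorem}
\label{thm:count}
For all $n,m,k\geq1$, the set $\cZ_{n,k}$ has codimension at least $n+k-1$ in $\cP_n$.
\end{theorem}

\begin{proposition}
\label{prop:sharp}
For all $n\geq2$ and $m\geq1$, the set $\cO_n$ is a nonempty smooth submanifold of $\cP_n$ of codimension $n$.
\end{proposition}

To include nonminimal systems, we sort them by their unobservable subspace. Subspaces of $\R^{2n}$ are classified under $\Sp(2n)$ by their dimension and nullity, so finitely many representatives $N$ suffice. Let $H_N\subset\Sp(2n)$ be the stabilizer of $N$, and put
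$$
\cL_N=\{G\in\cP_n: CN=0,\ AN\subset N\}.
$$

\begin{lemma}
\label{lem:hidden}
Let $\dim N=d$. Then $\cL_N$ is a linear subspace of $\cP_n$. Suppose that a semialgebraic set $\cY$ has codimension $\kappa$ in $\cL_N$ and consists of systems with unobservable subspace exactly $N$. Then $\Sp(2n)\cdot\cY$ has codimension at most $2md+\kappa$ in $\cP_n$, with equality if $H_N\cdot\cY=\cY$.
\end{lemma}

\begin{proof}
If $CN=0$, then $A$ agrees with $2\J_nR$ on $N$. The matrices $\J_nR$ form the Lie algebra of $\Sp(2n)$, and those that preserve $N$ form the Lie algebra of $H_N$. Thus $\cL_N$ is a linear space of dimension $\dim H_N+2m(2n-d)$.

The fiber of $\Sp(2n)\times\cY\to\Sp(2n)\cdot\cY$ through $(T,G)$ consists of the pairs $(TQ^{-1},Q\cdot G)$ with $Q\in H_N$ and $Q\cdot G\in\cY$. Its dimension is at most $\dim H_N$, with equality if $\cY$ is invariant. Hence $\dim(\Sp(2n)\cdot\cY)\geq s_n+2m(2n-d)-\kappa$, with equality in that case.
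\end{proof}

We can now prove the main result.

\begin{theorem}
\label{thm:main}
Let $n\geq2$ and $m\geq1$. The set $\cE_n$ of systems in $\cP_n$ whose transfer function has no minimal pure cascade realization is semialgebraic and has codimension exactly $n$. It contains a submanifold of codimension $n$ of Hurwitz systems whose transfer functions are realized, on $m$ fields, neither by a pure cascade of at most $n$ oscillators nor by a Hurwitz pure cascade of any length.
\end{theorem}

\begin{proof}
By Lemmas \ref{lem:kalman} and \ref{lem:criterion}, $G\in\cE_n$ if and only if $\wid(G_{\min})\geq1$. This condition is semialgebraic. The minimal members of $\cE_n$ form $\cZ_{n,1}$, which has codimension at least $n$ by Theorem \ref{thm:count}. It contains $\cO_n$, which has the stated properties by Proposition \ref{prop:sharp} and Lemma \ref{lem:criterion}.

Now fix $N$ of dimension $d\geq1$, and fix $W$ as in Lemma \ref{lem:kalman}(ii). Then $2n'=2n-d-\nu(N)$, so $n'\geq n-d$. The linear map
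$$
\cL_N\to\cP_{n'},\qquad (R,C)\mapsto(W^\top RW,CW)
$$
is onto. Indeed, any prescribed pair can be extended by zero on $(\operatorname{range}W)^\perp$, which contains $N$. The members of $\cE_n$ with unobservable subspace $N$ form an $H_N$-invariant subset of the preimage of $\cZ_{n',1}$. This subset is empty if $n'=0$, and otherwise has codimension at least $n'$ in $\cL_N$. By Lemma \ref{lem:hidden}, the systems similar to its members have codimension at least $2md+n'>n$. Taking the union over the finitely many $N$ completes the proof.
\end{proof}

In particular, the complement of $\cE_n$ contains an open dense subset of $\cP_n$ for every $m$. The following consequences use the exact codimension. Sums and distances are taken in the coordinates $(R,C)$.

\begin{corollary}
\label{cor:families}
Let $n\geq2$ and $m\geq1$.
\begin{description}
\item[(i)] Let $\theta\mapsto G(\theta)\in\cP_n$ be continuously differentiable on an open subset of $\R^r$, where $r<n$. For almost every $\Delta\in\cP_n$, the transfer function of $G(\theta)+\Delta$ has a minimal pure cascade realization for every $\theta$.
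\item[(ii)] There is a smooth family of Hurwitz systems, parametrized by a closed ball in $\R^n$, such that every continuous family uniformly close enough to it meets $\cE_n$.
\item[(iii)] In a fixed open ball of $\cP_n$ that meets $\cO_n$, the systems within distance $\varepsilon$ of $\cE_n$ have volume between two positive constant multiples of $\varepsilon^n$, for all small $\varepsilon>0$.
\end{description}
\end{corollary}

\begin{proof}
The shifts excluded in (i) have the form $E-G(\theta)$ with $E\in\cE_n$. They lie in finitely many continuously differentiable images of manifolds of dimension at most $\dim\cP_n-n+r<\dim\cP_n$, so they form a null set.

Near one of its points, $\cO_n$ is the zero set of a submersion $\varphi$ into $\R^n$. Choose a smooth family with $\varphi(G(\theta))=\theta$ for $|\theta|\leq\rho$, with $\rho$ small. For a nearby continuous family $\tilde G$, the map $\theta\mapsto\theta-\varphi(\tilde G(\theta))$ takes this ball into itself. At a Brouwer fixed point, $\tilde G(\theta)\in\cO_n$. This proves (ii).

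In (iii), a tubular neighborhood of a small piece of $\cO_n$ gives the lower bound. Within a fixed ball, the $\varepsilon$-neighborhood of a real algebraic set of codimension $n$ has volume $O(\varepsilon^n)$ \cite{Won93}. Applying this to the Zariski closure of $\cE_n$ gives the upper bound.
\end{proof}

We next obtain the sharp form of the matrix theorem of \cite{NGP16}.

\begin{corollary}
\label{cor:matrix}
For $n\geq2$, the matrices without a symplectic Schur decomposition form a semialgebraic subset of $\R^{2n\times2n}$ of codimension exactly $n$.
\end{corollary}

\begin{proof}
Take $m=2n$, and let $\mathcal U\subset\cP_n$ be the open set on which $C$ is injective. Its members are minimal. Every real matrix is uniquely of the form $\J_n(2R+\frac12\Sigma)$ with $R$ symmetric and $\Sigma$ skew-symmetric. The map $C\mapsto C^\top\J_mC$ takes the injective matrices onto all such $\Sigma$: let the $m$ odd rows of $C$ form $I_{2n}$ and the $m$ even rows form $\frac12\Sigma$. It is also a submersion there, since a skew-symmetric $X$ that is trace-orthogonal to the range of its derivative satisfies $CX=0$.

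Thus $(A,C)\mapsto A$ is a surjective submersion on $\mathcal U$, and taking preimages preserves codimension. The preimage of the set in question is $\cZ_{n,1}\cap\mathcal U$, of codimension at least $n$. It contains $\cO_n\cap\mathcal U$, which is nonempty because membership in $\cO_n$ depends only on $A$. So the codimension equals $n$.
\end{proof}

The method of \cite{NGP16} applies a symplectic similarity to the given system, without first passing to $G_{\min}$. The next theorem shows that this has a cost in codimension exactly when $n>2m+2$.

\begin{theorem}
\label{thm:strict}
For $n\geq2$ and $m\geq1$, the systems in $\cP_n$ that are not symplectically similar to a pure cascade form a semialgebraic set of codimension exactly $\min\{n,2m+2\}$.
\end{theorem}

\begin{proof}
The set is $\{G:\wid(G)\geq1\}$, and its minimal members have codimension $n$. By Lemma \ref{lem:hidden}, systems with an unobservable subspace of dimension at least two have codimension at least $4m\geq2m+2$. It remains to consider an unobservable line $N$.

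Order the coordinates as $(q,x',p)$, where $(q,p)$ is one mode and $N$ is the $q$ axis. Then $N^\perp=\{p=0\}$. On $\cL_N$ we have $R_{qq}=0$, $R_{x'q}=0$, and
$$
C=\begin{bmatrix}0&C'&C_p\end{bmatrix},\qquad
A=\begin{bmatrix}\lambda&r^\top&*\\0&A'&z\\0&0&-\lambda\end{bmatrix},
$$
where $G'=(A',C')\in\cP_{n-1}$, $\lambda=2R_{pq}$, and
$$
r^\top=2R_{px'}+\tfrac12C_p^\top\J_mC',\qquad
z=\J_{n-1}\left(2R_{x'p}+\tfrac12C'^\top\J_mC_p\right).
$$
The map $G\mapsto(\lambda,G')$ is linear and onto. When the other coordinates are fixed, each of $r$ and $z$ is an invertible affine function of $R_{x'p}$.

\emph{Lower bound.} Let the unobservable subspace be exactly $N$, so that $G'=G_{\min}$. The case $\wid(G')\geq1$ contributes codimension at least $2m+n-1>n$ in $\cP_n$, by Theorem \ref{thm:count} and Lemma \ref{lem:hidden}. Suppose instead that $G'$ has a flag $(V'_j)$ of width zero.

If $\lambda$ is not an eigenvalue of $A'$, then $N$ has an invariant complement in $N^\perp$. Projection onto $x'$ identifies this complement with the state space of $G'$, preserving both the dynamics and the symplectic form. The flag lifts to it, and $\wid(G)=0$.

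If $-\lambda$ is not an eigenvalue of $A'$, choose $u$ with $A'u+z=-\lambda u$. The plane $P=N+\R(0,u,1)$ is invariant, and so is each $P+V'_j$. A vector in the radical of $P+V'_j$ has $p=0$, by pairing with $N$. It then has $x'=0$, by pairing with $V'_j$, and $q=0$, by pairing with $(0,u,1)$. Again $\wid(G)=0$.

So $\wid(G)\geq1$ requires both $\lambda$ and $-\lambda$ to be eigenvalues of $A'$. This confines $G'$ to an algebraic subset, which is proper because it contains no Hurwitz system. It also leaves finitely many values of $\lambda$ for each $G'$. The codimension is therefore at least two in $\cL_N$, and at least $2m+2$ in $\cP_n$ by Lemma \ref{lem:hidden}.

\emph{Upper bound.} Consider the cascade of $n-2$ oscillators with state matrix $-\frac12I_2$, followed by one with state matrix $\diag(\tau,-1-\tau)$, all with output matrix $[\,I_2\ 0\,]^\top$. At $\tau=0$, zero is a simple eigenvalue with an observable eigenvector, and the other eigenvalues are negative. The system is minimal by Lemma \ref{lem:kalman}(i), and its determinant has nonzero derivative in $\tau$. Near this system, $\det A'=0$ therefore defines a hypersurface of minimal systems $G'\in\cP_{n-1}$ with a simple zero eigenvalue.

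Let $v$ and $\ell$ be right and left null vectors of $A'$. Let $\cY\subset\cL_N$ consist of the systems with $G'$ in this hypersurface, $\lambda=0$, $r^\top v\neq0$ and $\ell^\top z\neq0$. It has codimension two in $\cL_N$. For $G\in\cY$ the range of $A$ lies in $N^\perp$, and
\begin{equation}
\label{eq:pzero}
A'x'+zp=0\quad\Longrightarrow\quad p=0.
\end{equation}
Since $G'$ is observable, the unobservable vectors in $N^\perp$ lie in $N$. Any unobservable vector $y$ thus has $Ay\in N$, so $y\in N^\perp$ by (\ref{eq:pzero}). Hence the unobservable subspace is exactly $N$.

By (\ref{eq:pzero}) and $r^\top v\neq0$, we also have $\ker A=N$. The generalized null space $M$ of $A$ is therefore a single Jordan block of size three. In any invariant flag, the first $V_j$ that meets $M$ nontrivially does so in dimension at most two. This intersection contains $N$ and lies in the range of $A$. The generalized eigenspaces for nonzero eigenvalues also lie in the range of $A$. Thus $N\subset V_j\subset N^\perp$, and $V_j$ is not symplectic. So $\wid(G)\geq1$ on $\Sp(2n)\cdot\cY$, which has codimension at most $2m+2$ by Lemma \ref{lem:hidden}.
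\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For $n\geq2$ modes and any number $m\geq1$ of fields, minimal pure cascade realization of the transfer function fails on a set of codimension exactly $n$. This replaces the open dense statement of \cite{NGP16} by an optimal codimension and extends it to systems with fewer fields than modes. The bound is attained by Hurwitz systems, for which a longer Hurwitz cascade on the same fields does not help. When $n>2m+2$, attaining this codimension requires discarding the unobservable and uncontrollable modes before changing coordinates.

\appendix
\section*{Proofs of Theorem \ref{thm:count} and Proposition \ref{prop:sharp}}

We use two lemmas, whose proofs are given at the end. In the first, $A$ is fixed and the skew-symmetric form is allowed to vary.

\begin{lemma}
\label{lem:submersion}
Let $A\in\R^{2n\times2n}$ have invariant planes $P_i=\operatorname{span}\{u_i,v_i\}$, $1\leq i\leq h$, with direct sum $U$; the case $h=0$ is allowed. Suppose that $\lambda+\mu\neq0$ for all eigenvalues $\lambda,\mu$ of $A|_U$. For $C\in\R^{2m\times2n}$ and skew-symmetric $\Omega$, put
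$$
\Psi(C,\Omega)=\left(A^\top\Omega+\Omega A+C^\top\J_mC,\ u_1^\top\Omega v_1,\ \ldots,\ u_h^\top\Omega v_h\right),
$$
where the first component takes values in the skew-symmetric matrices. Then $\Psi$ is a submersion wherever $(A,C)$ is observable. In particular, its zeros with $(A,C)$ observable form a manifold of dimension $4mn-h$, or the empty set.
\end{lemma}

\begin{lemma}
\label{lem:noplane}
The members of $\cZ_{n,k}$ that have no invariant symplectic plane form a set of codimension at least $n+k-1$ in $\cP_n$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:count}]
We use induction on $n$, for all $k\geq1$ at once. The sets $\cZ_{1,k}$ are empty. Let $n\geq2$. By Lemma \ref{lem:noplane}, we need only consider members of $\cZ_{n,k}$ that have an invariant symplectic plane. Taking that plane as the last mode shows that each of them is symplectically similar to $\hat G\triangleleft G'$ for a pair in
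$$
\cY=\{(G',\hat G)\in\cP_{n-1}\times\cP_1:\hat G\triangleleft G'\in\cZ_{n,k}\}.
$$
For such a pair $G'$ is minimal, since otherwise the product would have a smaller realization. Also $\wid(G')\geq k$, by Lemma \ref{lem:append}(i).

The pairs with $\wid(G')\geq k+1$ lie in $\cZ_{n-1,k+1}\times\cP_1$, which has codimension at least $n+k-1$ by induction. For the pairs with $\wid(G')=k$, the system $G'$ lies in a set of codimension at least $n+k-2$. For each such $G'$, Lemma \ref{lem:append}(ii) confines $\hat G$ to a set of codimension at least one. Combining the two cases,
$$
\dim\cY\leq s_{n-1}+s_1+4mn-(n+k-1).
$$

The set $\cY$ is invariant under the subgroup $\Sp(2n-2)\times\Sp(2)$ of $\Sp(2n)$. An element $Q$ of this subgroup can be applied to the pair $(G',\hat G)$ and compensated by replacing $T$ with $TQ^{-1}$. Hence every nonempty fiber of
$$
\Sp(2n)\times\cY\to\cP_n,\qquad (T,G',\hat G)\mapsto T\cdot(\hat G\triangleleft G')
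$$
has dimension at least $s_{n-1}+s_1$. The image has dimension at most $s_n+4mn-(n+k-1)$, as required.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
We first show that $\cO_n$ is nonempty. Put $t_{2i-1}=t_{2i}=i$ for $1\leq i\leq n$, and consider the skew-symmetric matrix
$$
\Gamma(\xi)=\left[\frac{t_\alpha-t_\beta}{\xi_\alpha+\xi_\beta}\right]_{\alpha,\beta=1}^{2n},\qquad \xi\in\mathbb C^{2n}.
$$
Its determinant is not identically zero. To see this, take $\xi_{2i-1}=i$ and $\xi_{2i}=\varepsilon-\xi_{2i+1}$, with indices modulo $2n$. As $\varepsilon\to0$, the only entries of $\varepsilon\Gamma$ that survive are those in positions $(2i,2i+1)$ and $(2i+1,2i)$. They are nonzero because $n\geq2$. The limit has exactly one nonzero entry in each row and column, so it is invertible.

A complex linear change of variables takes $\{\xi:\xi_{2i}=\overline{\xi_{2i-1}}\text{ for all }i\}$ to $\R^{2n}$. A nonzero polynomial therefore cannot vanish on a nonempty open subset of this set. So we can choose $\xi$ in it with distinct nonreal entries of negative real part and $\det\Gamma(\xi)\neq0$.

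Let $A$ be a real matrix with eigenvalues $\xi_\alpha$ and eigenvectors $e_\alpha$, where $e_{2i}=\overline{e_{2i-1}}$. The equations $Ce_\alpha=(1,t_\alpha,0,\ldots,0)^\top$ define a real matrix $C$. The unique solution of $A^\top\Omega+\Omega A+C^\top\J_mC=0$ is real and skew-symmetric, and $e_\alpha^\top\Omega e_\beta=\Gamma(\xi)_{\alpha\beta}$. Thus $\Omega$ is invertible and vanishes on each invariant plane. Writing $\Omega=T^\top\J_nT$ with $T$ real gives $(TAT^{-1},CT^{-1})\in\cO_n$.

Now let $(A_0,C_0)$ be any point of $\cO_n$. Near $A_0$ the invariant planes have smooth bases $u_i(A),v_i(A)$. Locally, $\cO_n$ is the zero set of the $n$ functions $\varphi_i(G)=\omega(u_i(A),v_i(A))$. Apply Lemma \ref{lem:submersion} to the Hurwitz matrix $A_0$ and its $n$ planes. Near $(C_0,\J_n)$, the solutions of $A_0^\top\Omega+\Omega A_0+C^\top\J_mC=0$ form a manifold $\mathcal M$. On $\mathcal M$, the functions $\psi_i=u_i(A_0)^\top\Omega v_i(A_0)$ have independent differentials.

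The map $T\mapsto T^\top\J_nT$ into the skew-symmetric matrices is a submersion at $I$, a fact also used in \cite{NGP16}. So it has a smooth local right inverse $T(\Omega)$ with $T(\J_n)=I$. Then $(C,\Omega)\mapsto(TA_0T^{-1},CT^{-1})$ maps $\mathcal M$ smoothly into $\cP_n$. It pulls $\varphi_i$ back to $\psi_i$ times a nonvanishing smooth function. The $\psi_i$ vanish at the base point, so the differentials of the $\varphi_i$ are independent at $(A_0,C_0)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:submersion}]
Suppose that the functional $(Z,\zeta)\mapsto\tr(XZ)+2\sum_i\gamma_i\zeta_i$, with $X$ skew-symmetric, annihilates the range of the derivative. Varying $C$ and $\Omega$ separately gives
\begin{equation}
\label{eq:coker}
CX=0,\qquad AX+XA^\top=\sum_i\gamma_iE_i,\qquad E_i=u_iv_i^\top-v_iu_i^\top.
\end{equation}
Let $U^\circ$ be the Euclidean orthogonal complement of $U$. It is invariant under $A^\top$, and each $E_i$ vanishes on it. Hence $AXy=-XA^\top y$ for $y\in U^\circ$. So $XU^\circ$ is an $A$-invariant subspace of $\ker C$, and it is zero by observability. It follows that the range of $X$ lies in $U$.

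On the skew-symmetric matrices with range in $U$, the eigenvalues of the map $X\mapsto AX+XA^\top$ are sums of two eigenvalues of $A|_U$. This map is therefore injective. It takes $E_i$ to $\tau_iE_i$, where $\tau_i=\tr(A|_{P_i})\neq0$. By (\ref{eq:coker}), $X=\sum_i(\gamma_i/\tau_i)E_i$.

The vectors $u_1,v_1,\ldots,u_h,v_h$ are independent, so $CX=0$ gives $\gamma_iCP_i=0$ for each $i$. Observability gives $CP_i\neq0$. Thus all $\gamma_i$ vanish and $X=0$, so the derivative is onto.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:noplane}]
Fold the spectrum of $A$ into the closed first quadrant by $\lambda\mapsto(|\operatorname{Re}\lambda|,|\operatorname{Im}\lambda|)$. Suppose that the image has $a$ distinct points in the open quadrant, $b$ on the positive imaginary axis and $c$ on the positive real axis. Then $2a+2b+c\leq2n$. It suffices to bound the dimension of the set $\cZ$ of systems in the lemma with a given triple $(a,b,c)$. We may assume that $\cZ$ is nonempty.

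Choose one conjugate pair of eigenvalues, and an invariant plane for it, for each of the first $a+b$ points. Choose one real eigenvector for each of the last $c$ points, and group these vectors in pairs, leaving one out if $c$ is odd. This gives $t=a+b+\lfloor c/2\rfloor$ invariant planes with direct sum. By Lemma \ref{lem:planes},
\begin{equation}
\label{eq:kbound}
k\leq\max\{1,n-t\}.
\end{equation}
Omitting the $b$ planes with imaginary eigenvalues leaves $h=a+\lfloor c/2\rfloor$ planes. They satisfy the hypothesis of Lemma \ref{lem:submersion}. Indeed, opposite eigenvalues fold to the same point, and the eigenvalues chosen for one of these points have the same nonzero real part.

Let $\tilde\cZ$ be the set of triples
$$
(TAT^{-1},\ CT^{-1},\ T^{-\top}\J_nT^{-1}),\qquad (A,C)\in\cZ,\quad T\in\mathrm{GL}(2n,\R).
$$
A triple determines $T$ up to a symplectic factor, and $T$ then determines $(A,C)$. Hence
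\begin{equation}
\label{eq:transfer}
\dim\cZ+4n^2\leq\dim\tilde\cZ+s_n.
\end{equation}

The characteristic polynomials of type $(a,b,c)$ form a set of dimension at most $2a+b+c$. Each is shared by finitely many similarity classes. Each class has dimension at most $4n^2-2n$, because the centralizer of a matrix of order $2n$ has dimension at least $2n$. So the first components of the triples form a set of dimension at most $4n^2-2n+2a+b+c$.

Fix such a first component $A$, and choose $h$ planes for it as above. If $(A,C,\Omega)\in\tilde\cZ$, then $(A,C)$ is observable, $A^\top\Omega+\Omega A+C^\top\J_mC=0$, and $\Omega$ vanishes on every invariant plane. Thus $\Psi(C,\Omega)=0$. By Lemma \ref{lem:submersion}, these pairs $(C,\Omega)$ form a set of dimension at most $4mn-h$. Together with (\ref{eq:transfer}), this gives
$$
\codim\cZ\geq2n-(2a+b+c)+h=2n-\left(a+b+\lceil c/2\rceil\right).
$$
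The quantity in the last parentheses is at most $n$ and at most $t+1$. By (\ref{eq:kbound}),
$$
\codim\cZ\geq n-1+\max\{1,n-t\}\geq n+k-1,
$$
which proves the lemma.
\end{proof}

\end{document}
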